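# Nesterov momentum for linear inverse problems and the skewness of the data space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Nesterov momentum method of Jin regularizes inverse problems with data in a uniformly smooth Banach space $Y$. We ask whether its adaptive momentum coefficients can be replaced by prescribed ones, at least for linear problems with strongly convex penalties and small constant step-sizes. The answer is governed by the skewness $s(Y)$, which measures the asymmetry of the duality mapping. Let $\dim Y\ge4$. We prove that prescribed coefficients in $[0,1]$ tending to one, such as Nesterov's, drive the exact-data residual to zero on all such problems if and only if $Y$ is a Hilbert space. In every other space the iteration fails on a problem with nine unknowns, for an open set of initial guesses. For a constant coefficient $\beta$ and a fixed normalized step-size, the critical value of $1-\beta$ is of order $s(Y)^2$. On the stable side we obtain a regularization method under the discrepancy principle with a sufficiently large safety factor.

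Keywords: linear inverse problems, Nesterov momentum, Banach spaces, skewness, the discrepancy principle

## 1. Introduction

When measurements are corrupted by non-Gaussian noise, the data misfit of an inverse problem is often measured in a non-Hilbertian norm, for instance in $L^q$ with $q\neq2$. In this paper we determine how much Nesterov momentum such a norm can tolerate.

Consider a linear equation

$$Ax=y, \tag{1}$$

where $A:X\to Y$ is a bounded operator between real Banach spaces and $Y$ is uniformly smooth. Prior information is encoded in a strongly convex function $\mathcal R:X\to(-\infty,\infty]$ with convexity constant $\sigma$. The available data $y^\delta$ satisfy $\|y^\delta-y\|\le\delta$. To speed up the Landweber-type method of [11], Jin [7] combined it with Nesterov's extrapolation [14]. With a constant step-size the resulting scheme reads

$$\begin{aligned}
\xi_k&=\theta_k+\beta_k(\theta_k-\theta_{k-1}),\\
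x_k&=\arg\min_{x\in X}\{\mathcal R(x)-\langle\xi_k,x\rangle\},\\
\theta_{k+1}&=\xi_k-\alpha A^*J(Ax_k-y^\delta).
\end{aligned} \tag{2}$$

Here $\theta_{-1}=\theta_0=\xi_0$, and $J$ is the normalized duality mapping of $Y$. Nesterov's choice is $\beta_k=(k-1)/(k+\gamma)$ for $k\ge1$, with $\gamma\ge2$.

The convergence results closest to this setting are of two kinds.

- For Nesterov's prescribed coefficients, the data space is a Hilbert space. Neubauer [16] and Kindermann [12] treat quadratic penalties, and Hubmer and Ramlau [6] treat nonlinear problems with a locally convex residual functional. Jin [8] treats strongly convex penalties under a source condition and an *a priori* stopping rule.
- For Banach data spaces, the momentum is controlled during the iteration. The two-point gradient method of [19], which extends [5], enforces a coupling condition. The adaptive heavy ball method [10] and the adaptive Nesterov momentum method [9] minimize a computable bound for the Bregman distance to a solution, over an interval $[0,\hat\beta_k]$ chosen by the user.

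In [9] the scheme with prescribed coefficients serves as a numerical benchmark, and the absence of a general convergence theory for it motivates the adaptive method. This raises a question. *Is the adaptive rule only a device of the proof, or is it needed? For linear problems, when may one simply take $\beta_k=\hat\beta_k$?*

We show that the answer depends on the number

$$s(Y):=\sup\{\langle J(u),v\rangle-\langle J(v),u\rangle:\ \|u\|=\|v\|=1\},$$

which was introduced by Fitzpatrick and Reznick [3] under the name *skewness*. Let $0<h<1$, and normalize the step-size by $\alpha\|A\|^2\le2\sigma h$. Our two main results are as follows.

- Suppose that $0\le\beta_k\le\beta$ and
$$\frac{1-\beta}{1+\beta}>\frac{s(Y)^2}{4(1-h)}.$$
Then (2) converges for exact data. It is also a regularization method under the discrepancy principle with a sufficiently large safety factor (theorem 3.2).
- Suppose that $\dim Y\ge4$, $s(Y)>0$, and $\beta_k\in[0,1]$ converges to a limit $\beta$ with
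$$1-\beta\le10^{-7}s(Y)\min\{s(Y),h\}.$$
Then there is a problem with exact data on which the residuals stay bounded away from zero, for an open set of initial guesses (theorem 4.4). The penalty is half the squared Euclidean norm, restricted to the probability simplex in $\mathbb R^9$.

Thus, in dimension at least four, convergence of the residuals under Nesterov's coefficients on all linear problems characterizes Hilbert spaces (corollary 4.5). The failure extends to the variable step-size of the benchmark in [9], whatever its parameters (corollary 4.7). The constant $10^{-7}$ is crude. In $L^4$ the failure already occurs for the cap $0.98$ used in [9] (example 5.2).

Periodic orbits are a known means of disproving convergence of the heavy ball method in Euclidean space; see Lessard, Recht and Packard [13] and Goujaud, Taylor and Dieuleveut [4]. We borrow this strategy. An additional dimension for reaching an orbit from rest also appears in [17]. The cause of our orbits is different, since they cannot occur for (2) in a Hilbert space when $h<1$. They are sustained by the asymmetry of $J$. Accelerated methods designed for non-Euclidean norms [1, 15] contain an additional mirror step and are not of the form (2).

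Section 2 contains the facts on convexity and skewness that we need. The convergence result is proved in section 3, and the counterexamples are constructed in section 4. Section 5 treats the spaces $L^q$.

## 2. Preliminaries

We refer to [2, 18] for the standard facts recalled here. Let $\mathcal R:X\to(-\infty,\infty]$ be proper, lower semi-continuous and strongly convex with constant $\sigma>0$, that is,

$$\mathcal R(t\bar x+(1-t)x)+\sigma t(1-t)\|\bar x-x\|^2\le t\mathcal R(\bar x)+(1-t)\mathcal R(x),\qquad 0\le t\le1.$$

Its conjugate $\mathcal R^*$ is Fréchet differentiable, and $\nabla\mathcal R^*:X^*\to X$ is Lipschitz with constant $1/(2\sigma)$. The point $x=\nabla\mathcal R^*(\xi)$ is the minimizer of $\mathcal R-\langle\xi,\cdot\rangle$. For such a pair the Bregman distance satisfies

$$D^\xi_{\mathcal R}(\bar x,x):=\mathcal R(\bar x)-\mathcal R(x)-\langle\xi,\bar x-x\rangle\ge\sigma\|\bar x-x\|^2. \tag{3}$$

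Throughout the paper $Y$ is uniformly smooth. For $v\in Y$, $J(v)$ is the unique functional with $\|J(v)\|=\|v\|$ and $\langle J(v),v\rangle=\|v\|^2$. The map $J$ is continuous and satisfies $J(tv)=tJ(v)$ for real $t$. It is onto $Y^*$, because $Y$ is reflexive. We write

$$\Omega(u,v):=\langle J(u),v\rangle-\langle J(v),u\rangle,\qquad s:=s(Y).$$

Then $0\le s\le2$ and $|\Omega(u,v)|\le s\|u\|\|v\|$. As observed in [3], $s=0$ exactly when $Y$ is a Hilbert space. Indeed, if $\langle J(u),v\rangle$ is symmetric, then it is bilinear and is an inner product inducing the norm.

The first lemma replaces the polarization identity.

**Lemma 2.1.** *For $\phi\in Y^*$ and $v\in Y$,*

$$\|\phi+J(v)\|^2\le\|\phi\|^2+2\langle\phi,v\rangle+\|v\|^2+s\|v\|\big(\|\phi\|+\|\phi+J(v)\|\big).$$

**Proof.** For $0\le t\le1$ choose $w_t$ with $J(w_t)=\phi+tJ(v)$. Then $\langle J(v),w_t\rangle$ is a subgradient at $t$ of the convex function $f(t)=\frac12\|\phi+tJ(v)\|^2$. Hence, for almost every $t$,

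$$f'(t)\le\langle J(w_t),v\rangle+s\|v\|\|w_t\|\le\langle\phi,v\rangle+t\|v\|^2+s\|v\|\big((1-t)\|\phi\|+t\|\phi+J(v)\|\big).$$

Integration over $[0,1]$ gives the claim. □

The second lemma realizes every small amount of skewness on a pair of vectors that are far from parallel.

**Lemma 2.2.** *Let $\dim Y\ge4$, $s>0$ and $2|\kappa|\le s/64$. Then there are unit vectors $u,v$ with $|\langle J(u),v\rangle|\le\frac12$ and $\Omega(v,u)=2\kappa$.*

**Proof.** Call an ordered pair $(a,b)$ of nonzero vectors *transversal* if $|\langle J(a),b\rangle|\le\frac12\|a\|\|b\|$. Let $s'$ be the supremum of $|\Omega(a,b)|/(\|a\|\|b\|)$ over these pairs. We first show that $s\le63s'$.

Let $a_1,b_1$ be unit vectors. Choose $a_2$ with $\|a_2\|=3$ and $\langle J(b_1),a_2\rangle=0$, and put $a_3=-a_1-a_2$. Since $\dim Y\ge4$, there is $b_2$ of norm $3$ annihilated by $J(a_1)$, $J(a_2)$ and $J(a_3)$. Put $b_3=-b_1-b_2$.

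The norms of $a_3$ and $b_3$ lie in $[2,4]$. It follows that $(b_1,a_2)$, $(b_1,a_3)$ and all the pairs $(a_i,b_2)$, $(a_i,b_3)$ are transversal. Moreover,

$$\sum_{i,j}\Omega(a_i,b_j)=\sum_i\Big\langle J(a_i),\sum_jb_j\Big\rangle-\sum_j\Big\langle J(b_j),\sum_ia_i\Big\rangle=0.$$

Therefore $|\Omega(a_1,b_1)|\le(8\cdot8-1)s'$, as claimed.

Consequently there is a transversal pair of unit vectors $(u,v_0)$ with $|\Omega(u,v_0)|>s/64$. Write $v_0=gu+z$ with $0\ne z\in\ker J(u)$. The convex function $t\mapsto\|gu+tz\|$ is minimal at $0$, so $(u,gu+tz)$ is transversal for every $t\ge1$. After normalization this gives a path from $v_0$ to $z/\|z\|$.

Continue the path in the unit sphere of $\ker J(u)$ to $-z/\|z\|$, and then along the reflected first part to $-v_0$. Every point $v$ of this path forms a transversal pair $(u,v)$. Since $\Omega(-v_0,u)=-\Omega(v_0,u)$, the intermediate value theorem finishes the proof. □

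## 3. The Nesterov method with prescribed momentum

We use the following conditions.

**Assumption 1.** $\mathcal R$ is proper, lower semi-continuous and strongly convex with constant $\sigma>0$.

**Assumption 2.** $A:X\to Y$ is bounded and linear, (1) has a solution in $\mathrm{dom}(\mathcal R)$, and the step-size $\alpha>0$ satisfies $\alpha\|A\|^2\le2\sigma h$.

Given $\xi_0\in X^*$, let $x_0=\nabla\mathcal R^*(\xi_0)$. We denote by $x^\dagger$ the solution of (1) that minimizes $D^{\xi_0}_{\mathcal R}(\cdot,x_0)$. It exists and is unique, because strong convexity makes minimizing sequences Cauchy.

**Algorithm 1 (Nesterov method with prescribed momentum).** Fix $\xi_0\in X^*$, $\alpha>0$, $\tau>1$ and numbers $\beta_k\in[0,1]$. Run (2) and set $r_k:=Ax_k-y^\delta$. If $\delta>0$, stop at the first index $k_\delta$ with $\|r_{k_\delta}\|\le\tau\delta$. If $\delta=0$, do not stop.

The value of $\beta_0$ plays no role. We attach a superscript $\delta$ to the iterates only when different data are compared. Define $m_k\in Y^*$ by

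$$m_0=0,\qquad m_{k+1}=\beta_km_k-J(r_k),$$

so that $\theta_k-\theta_{k-1}=\alpha A^*m_k$. We measure the error by the convex function

$$\Delta(\xi):=\mathcal R^*(\xi)+\mathcal R(x^\dagger)-\langle\xi,x^\dagger\rangle=D^\xi_{\mathcal R}\big(x^\dagger,\nabla\mathcal R^*(\xi)\big).$$

It satisfies

$$\Delta(\xi')\le\Delta(\xi)+\langle\xi'-\xi,\nabla\mathcal R^*(\xi)-x^\dagger\rangle+\frac1{4\sigma}\|\xi'-\xi\|^2. \tag{4}$$

By (3) and (4), $\sqrt\Delta$ is Lipschitz with constant $1/(2\sqrt\sigma)$.

**Lemma 3.1.** *Let assumptions 1 and 2 hold and let $0\le\beta_k\le\beta\le1$. Then*

$$\begin{aligned}
\frac2\alpha\Delta(\theta_{k+1})+\|m_{k+1}\|^2\le{}&\frac2\alpha\Delta(\theta_k)+\beta^2\|m_k\|^2-(1-h)\|r_k\|^2\\
&+s\|r_k\|\big(\beta\|m_k\|+\|m_{k+1}\|\big)+2\delta\|m_{k+1}\|.
\end{aligned} \tag{5}$$

**Proof.** Convexity gives $\Delta(\xi_k)\le\Delta(\theta_k)+\langle\xi_k-\theta_k,x_k-x^\dagger\rangle$. Add (4) with $\xi=\xi_k$ and $\xi'=\theta_{k+1}$, and use $A(x_k-x^\dagger)=r_k+y^\delta-y$. This yields

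$$\frac2\alpha\big(\Delta(\theta_{k+1})-\Delta(\theta_k)\big)\le2\beta_k\langle m_k,r_k\rangle-(2-h)\|r_k\|^2+2\delta\|m_{k+1}\|. \tag{6}$$

Lemma 2.1 with $\phi=\beta_km_k$ and $v=-r_k$ gives

$$\|m_{k+1}\|^2\le\beta^2\|m_k\|^2-2\beta_k\langle m_k,r_k\rangle+\|r_k\|^2+s\|r_k\|\big(\beta\|m_k\|+\|m_{k+1}\|\big).$$

The sum of these two inequalities is (5). □

**Theorem 3.2.** *Let assumptions 1 and 2 hold with $0<h<1$. Suppose that $0\le\beta_k\le\beta<1$ and*

$$(1+\beta)s(Y)+\frac2\tau<2\sqrt{(1-h)(1-\beta^2)}. \tag{7}$$

*Then for exact data $\Delta(\xi_k)\to0$ and $x_k\to x^\dagger$. For noisy data algorithm 1 stops after finitely many steps, and*

$$\lim_{\delta\to0}\Delta(\xi^\delta_{k_\delta})=0,\qquad\lim_{\delta\to0}\|x^\delta_{k_\delta}-x^\dagger\|=0.$$

*Condition (7) holds for all large $\tau$ whenever $\frac{1-\beta}{1+\beta}>\frac{s(Y)^2}{4(1-h)}$.*

**Proof.** The last assertion follows by squaring. Let $b$ denote the left side of (7). We can choose $t>0$ such that

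$$c:=\min\Big\{1-h-\frac{bt}2,\ 1-\beta^2-\frac b{2t}\Big\}>0.$$

Put

$$E_k:=\frac2\alpha\Delta(\theta_k)+\Big(\beta^2+\frac{s\beta}{2t}\Big)\|m_k\|^2.$$

Before termination we have $\delta\le\|r_k\|/\tau$. Using $\|r\|\|m\|\le\frac t2\|r\|^2+\frac1{2t}\|m\|^2$ in (5), we obtain

$$E_{k+1}+c\big(\|r_k\|^2+\|m_{k+1}\|^2\big)\le E_k. \tag{8}$$

In particular, $k_\delta\le E_0/(c\tau^2\delta^2)$ when $\delta>0$.

*Exact data.* By (8), $\sum_k(\|r_k\|^2+\|m_k\|^2)<\infty$ and $E_k$ converges. Hence $\Delta(\theta_k)$ and $\Delta(\xi_k)$ have a common limit $\Delta_\infty$. We can write

$$\xi_k=\xi_0+\alpha A^*\lambda_k,\qquad\lambda_k:=\sum_{j\le k}m_j+\beta_km_k,$$

and the Cauchy–Schwarz inequality gives $\|\lambda_k\|\le C\sqrt k$. Since $\sum_k\|r_k\|^2<\infty$, there are integers $n_l\uparrow\infty$ with $\sqrt{n_l}\,\|r_{n_l}\|\to0$. The definition of the Bregman distance gives

$$D^{\xi_k}_{\mathcal R}(x_n,x_k)=\Delta(\xi_k)-\Delta(\xi_n)+\alpha\langle\lambda_n-\lambda_k,r_n\rangle. \tag{9}$$

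For $k\le n$ the last term is $O(\sqrt n\,\|r_n\|)$. By (3), $\{x_{n_l}\}$ is therefore a Cauchy sequence, and its limit $x^*$ solves (1). Taking $k=0$ in (9) and using lower semi-continuity, we find

$$D^{\xi_0}_{\mathcal R}(x^*,x_0)\le D^{\xi_0}_{\mathcal R}(x^\dagger,x_0)-\Delta_\infty.$$

The minimality of $x^\dagger$ forces $\Delta_\infty=0$. Hence $E_k\to0$ and $x_k\to x^\dagger$.

*Noisy data.* Each fixed iterate depends continuously on the data. By a subsequence argument, it suffices to consider sequences $\delta\to0$ along which $k_\delta$ is constant or tends to infinity.

If $k_\delta=n$ is constant, then the exact-data residual $r_n$ vanishes. Equation (9) with $k=0$ and the minimality of $x^\dagger$ give $\Delta(\xi_n)=0$. Thus $\Delta(\xi^\delta_n)\to0$.

If $k_\delta\to\infty$, then (8) gives, for every fixed $k$,

$$\limsup_{\delta\to0}\big(E^\delta_{k_\delta}+c\|m^\delta_{k_\delta}\|^2\big)\le E_k.$$

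Let $k\to\infty$. Since $\sqrt\Delta$ is Lipschitz, we again obtain $\Delta(\xi^\delta_{k_\delta})\to0$. Norm convergence follows from (3). □

## 4. Non-convergence analysis

In this section we construct a problem on which the residual takes approximately the values $u,v,-u,-v$ in turn, each for $N$ steps. From the time the orbit is entered, $J$ is evaluated only on the lines $\mathbb Ru$ and $\mathbb Rv$, on each of which it is linear. For this reason no differentiability of $J$ is needed.

### 4.1. A periodic orbit

Fix $0<\beta\le1$, an integer $N\ge10$ and unit vectors $u,v\in Y$. Set

$$(u_0,u_1,u_2,u_3):=(u,v,-u,-v),\qquad g_1:=\langle J(u),v\rangle,\qquad g_2:=\langle J(v),u\rangle,$$

and let $i(k):=\lfloor k/N\rfloor\bmod4$. We call a sequence *antiperiodic* if it changes sign under $k\mapsto k+2N$. Consider in $Y^*$ the recursion

$$\lambda_k=\vartheta_k+\beta(\vartheta_k-\vartheta_{k-1}),\qquad\vartheta_{k+1}=\lambda_k-J(u_{i(k)}). \tag{10}$$

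Its characteristic roots are $1$ and $\beta$, so its $2N$-step transition matrix does not have the eigenvalue $-1$. Hence (10) has a unique antiperiodic solution $(\vartheta^0_k,\lambda^0_k)$.

For $D\in\mathbb R$ define

$$\ell_i(\lambda):=\begin{cases}\langle\lambda,u_i\rangle-D,&i=0,2,\\ \langle\lambda,u_i\rangle,&i=1,3.\end{cases}$$

We say that the orbit has *margin* $M$ if, for some $D$,

$$\ell_{i(k)}(\lambda^0_k)\ge\ell_j(\lambda^0_k)+M\quad\text{for all }k\text{ and all }j\ne i(k). \tag{11}$$

By antiperiodicity it suffices to check (11) for $0\le k<2N$.

The orbit can be expressed through one scalar sequence. Let $\chi_k$ be antiperiodic with $\chi_k=1$ for $0\le k<2N$. Let $n_k$ and $U_k$ be the antiperiodic solutions of

$$n_{k+1}=\beta n_k-\chi_k,\qquad U_k-U_{k-1}=\beta n_k-\chi_{k-1}. \tag{12}$$

We have $J(u_{i(k)})=\frac12(\chi_k+\chi_{k+N})J(u)+\frac12(\chi_k-\chi_{k+N})J(v)$. Therefore

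$$\lambda^0_k=\tfrac12(U_k+U_{k+N})J(u)+\tfrac12(U_k-U_{k+N})J(v),$$

and the same formula with $n$ in place of $U$ gives $\vartheta^0_k-\vartheta^0_{k-1}$. For $a_k:=\langle\lambda^0_k,u\rangle$ and $b_k:=\langle\lambda^0_k,v\rangle$ we obtain

$$2a_k=(1+g_2)U_k+(1-g_2)U_{k+N},\qquad2b_k=(1+g_1)U_k-(1-g_1)U_{k+N}. \tag{13}$$

For $0\le k\le2N$ the sequence $n_k=\beta^kn_0-\sum_{j=0}^{k-1}\beta^j$ decreases from $n_0$ to $-n_0$. Since $\beta^j+\beta^{2N-j}\le1+\beta^{2N}$,

$$n_0=\frac{\sum_{j=0}^{2N-1}\beta^j}{1+\beta^{2N}}\le N+\tfrac12.$$

Consequently

$$|n_k|\le N+\tfrac12,\qquad\|\vartheta^0_k-\vartheta^0_{k-1}\|\le N+\tfrac12. \tag{14}$$

**Lemma 4.1.** *Let $\dim Y\ge4$, and suppose that*

$$\rho:=\frac1N+2N(1-\beta)\le\frac s{400}.$$

*Then there are unit vectors $u,v$ with $g_1g_2<1$ for which the orbit has margin $N/10$.*

**Proof.** Note that $\rho\le1/200$. We will use the fact that an antiperiodic sequence with increments bounded by $B$ is itself bounded by $NB$.

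Let $\tilde n_k$ be the antiperiodic sequence equal to $N-|k|$ for $|k|\le2N$. The increments of $n_k-\tilde n_k$ are $-(1-\beta)n_k$. Thus (12) and (14) give

$$|U_k-U_{k-1}-\tilde n_k|\le1+(1-\beta)(N+1)(N+\tfrac12)\le\rho N.$$

The antiperiodic sequence with $\tilde U_k-\tilde U_{k-1}=\tilde n_k$ is given by

$$\tilde U_k=N(k+\tfrac12)-\tfrac12k(k+1),\qquad0\le k\le2N.$$

It satisfies $\tilde U_{-1-k}=-\tilde U_k$ and $\tilde U_{N-1}=\tilde U_N=N^2/2$. Moreover, $\tilde U_k\ge\frac N2(k+\frac12)$ for $0\le k<N$. The difference $U-\tilde U$ has increments at most $\rho N$ and values at most $\rho N^2$ in modulus.

Put $V_0:=\frac12(U_{-1}+U_0)$ and $V_1:=\frac12(U_{N-1}+U_N)$. The preceding facts imply $|V_0|\le\rho N^2$ and $V_1\ge(\frac12-\rho)N^2$. They also imply, for $-N\le k<N$,

$$\frac{U_k-V_0}{k+\frac12}\ge(\tfrac12-\rho)N,\qquad\left|\frac{U_{k+N}-V_1}{k+\frac12}\right|\le(1+\rho)N. \tag{15}$$

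Let $\kappa:=V_0/V_1$. Then $|\kappa|\le3\rho\le0.015$ and $2|\kappa|\le s/64$. By lemma 2.2 we can choose $u,v$ with $|g_1|\le\frac12$ and $g_2-g_1=2\kappa$. Set

$$t:=\tfrac12(g_1+g_2),\qquad D:=tV_0.$$

The numbers $|g_1|$, $|g_2|$ and $|t|$ are at most $0.53$. Define

$$W^\pm_k:=(1\pm t)(U_k-V_0)-\kappa(U_{k+N}-V_1).$$

From (13) and $V_0=\kappa V_1$ we get

$$a_k+b_k-D=W^+_k,\qquad a_k-b_k-D=-W^-_{k-N}.$$

By (15), for $-N\le k<N$,

$$\frac{W^\pm_k}{k+\frac12}\ge(0.47\cdot0.495-0.015\cdot1.005)N\ge\frac N5.$$

Hence $W^\pm_k\ge N/10$ for $0\le k<N$, and $W^\pm_k\le-N/10$ for $-N\le k<0$.

For $0\le k<N$ the three differences $\ell_{i(k)}-\ell_j$ in (11) are $W^+_k$, $-W^-_{k-N}$ and $2a_k$. For $N\le k<2N$ they are $W^-_{k-N}$, $-W^+_{k-2N}$ and $2b_k$. It remains to bound the last difference in each case.

For $0\le k<N$ the numbers $\tilde U_k$ and $\tilde U_{k+N}=\tilde U_{N-1-k}$ are nonnegative, and their sum is at least $N^2/2$. By (13), both $2a_k$ and $2b_{k+N}$ are therefore at least $0.47N^2/2-2\rho N^2\ge N/10$. □

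### 4.2. Stability

The coefficients $\beta_k$ only converge to $\beta$, so the orbit must be made attracting. The next lemma shows that a weak restoring force suffices, even when $\beta=1$.

**Lemma 4.2.** *Let $0<\beta\le1$. Let $K_k$ be real $2\times2$ matrices with period $P$, whose mean $\bar K$ has two distinct positive eigenvalues. Then for all sufficiently small $\epsilon>0$ the recursion*

$$\vartheta_{k+1}=(I-\epsilon K_k)\big((1+\beta)\vartheta_k-\beta\vartheta_{k-1}\big) \tag{16}$$

*is exponentially stable.*

**Proof.** Suppose that, for arbitrarily small $\epsilon$, the $P$-step transition matrix has an eigenvalue of modulus at least one. At $\epsilon=0$ its eigenvalues are $1$ and $\beta^P$. Hence this eigenvalue can be written as $\zeta^P$, where $|\zeta|\ge1$ and $\zeta\to1$ as $\epsilon\to0$. There is then a nonzero solution

$$\vartheta_k=\sum_{j\bmod P}\zeta_j^k\hat\vartheta_j,\qquad\zeta_j:=\zeta e^{2\pi\mathrm ij/P}.$$

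Write $K_k=\sum_je^{2\pi\mathrm ijk/P}\hat K_j$ and $\psi(\zeta):=1+\beta-\beta/\zeta$. Then (16) becomes

$$\big(\zeta_j-\psi(\zeta_j)\big)\hat\vartheta_j=-\epsilon\sum_l\hat K_{j-l}\,\psi(\zeta_l)\hat\vartheta_l.$$

We have $\zeta_j-\psi(\zeta_j)=(\zeta_j-1)(\zeta_j-\beta)/\zeta_j$. For $j\ne0$ this factor is bounded away from zero when $\zeta$ lies in a small fixed disc about $1$. The equations with $j\neq0$ therefore determine $\hat\vartheta_j=O(\epsilon)\hat\vartheta_0$ uniquely. In particular $\hat\vartheta_0\ne0$.

Substitution into the equation with $j=0$ gives

$$\big(\zeta-\psi(\zeta)\big)\hat\vartheta_0=-\epsilon\psi(\zeta)\big(\bar K+\epsilon G_\epsilon(\zeta)\big)\hat\vartheta_0.$$

Here $G_\epsilon$ is holomorphic on the disc and bounded uniformly in $\epsilon$. It is real for real $\zeta$, because conjugation then interchanges the equations $j$ and $-j$.

The eigenvalues of $\bar K$ are simple and positive. Each eigenvalue branch $a(\zeta)$ of $\bar K+\epsilon G_\epsilon(\zeta)$ is thus holomorphic and real on the real axis, and it equals $a_0+O(\epsilon)$ for some $a_0>0$. Cauchy's estimate gives $a'(\zeta)=O(\epsilon)$ on a smaller disc. Hence $\omega:=1/(1-\epsilon a(\zeta))$ satisfies

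$$\operatorname{Re}\omega\ge1+\tfrac12\epsilon a_0,\qquad|\operatorname{Im}\omega|\le C\epsilon^2|\operatorname{Im}\zeta|.$$

For one of the two branches we must have

$$\omega\zeta+\beta/\zeta=1+\beta. \tag{17}$$

The imaginary part of (17) reads

$$\big(\operatorname{Re}\omega-\beta|\zeta|^{-2}\big)\operatorname{Im}\zeta=-\operatorname{Im}\omega\,\operatorname{Re}\zeta.$$

The first factor is at least $\epsilon a_0/2$, so $\operatorname{Im}\zeta=0$ for small $\epsilon$. Then $\zeta\ge1$ and $\omega>1$. This gives $\omega\zeta+\beta/\zeta>\zeta+\beta/\zeta\ge1+\beta$, contradicting (17). □

### 4.3. Construction of the inverse problem

Let $X=\mathbb R^9$ with the Euclidean norm, and let $\Sigma$ be the probability simplex, with indicator function $\iota_\Sigma$. We take

$$\mathcal R(x)=\tfrac12\|x\|^2+\iota_\Sigma(x). \tag{18}$$

Then $\sigma=\frac12$, and $\nabla\mathcal R^*$ is the Euclidean projection $P_\Sigma$. Eight columns of $A$ will sustain the orbit. The ninth will carry the iteration onto it from rest, at a time when $\beta_k$ is already close to $\beta$.

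**Proposition 4.3.** *Let $\dim Y\ge3$ and $0<h\le1$, and let $\beta_k\in[0,1]$ converge to $\beta$. Suppose that*

$$N\ge10,\qquad hN\ge8,\qquad N(1-\beta)<\tfrac14,$$

*and that some unit vectors $u,v$ with $g_1g_2<1$ give an orbit with margin $M>5/h$.*

*Then for every $\alpha>0$ there is a linear map $A:\mathbb R^9\to Y$ with $\alpha\|A\|^2<h$ and $0\in A(\Sigma)$ that has the following property. For all $\xi_0$ in a nonempty open set, the iteration (2) with the penalty (18) and the exact data $y=0$ satisfies $\inf_k\|Ax_k-y\|>0$.*

**Proof.** Since $y=0$, replacing $(A,\alpha)$ by $(tA,\alpha/t^2)$ leaves the iterates unchanged. We may therefore assume $\alpha=h/10$. Then $\alpha M>\frac12$ and $\alpha N\ge0.8$.

*Step 1: the operator.* Label the coordinates by $(i,\pm)$, $0\le i\le3$, and by $*$. For $0<\eta\le0.03$ set $\eta_0=\eta_2=3\eta$ and $\eta_1=\eta_3=\eta$. Define

$$Ax=\sum_{i,\pm}x_{i,\pm}(1\pm\eta_i)u_i+x_*w,$$

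where $w$ is a vector of norm $1.4$ to be chosen in step 3. Then $\|A\|^2\le8+40\eta^2+1.96<10$. The uniform distribution on the first eight coordinates is mapped to $0$.

For $D_*\in\mathbb R$ and $d\in\mathbb R^9$ define $\Xi:Y^*\to\mathbb R^9$ by

$$\Xi_{i,\pm}(\lambda)=\alpha\big(\ell_i(\lambda)\pm\eta_i\langle\lambda,u_i\rangle\big)+d_{i,\pm},\qquad\Xi_*(\lambda)=\alpha\big(\langle\lambda,w\rangle-D_*\big)+d_*.$$

Thus $\Xi(\lambda)=\Xi(0)+\alpha A^*\lambda$. If $\xi_0=\Xi(\vartheta_0)$, then (2) produces $\theta_k=\Xi(\vartheta_k)$ and $\xi_k=\Xi(\lambda_k)$, where $\vartheta_{-1}=\vartheta_0$ and

$$\lambda_k=\vartheta_k+\beta_k(\vartheta_k-\vartheta_{k-1}),\qquad\vartheta_{k+1}=\lambda_k-J\big(AP_\Sigma\Xi(\lambda_k)\big). \tag{19}$$

The coordinates of $P_\Sigma\xi$ are the positive parts of those of $\xi$ after subtraction of a common constant, which is chosen so that they sum to one. For $\xi=\Xi(\lambda)$ this has two consequences.

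(a) If $\xi_*$ exceeds all other coordinates by at least $1$, then $AP_\Sigma\xi=w$.

(b) Suppose that $|\xi_{i,+}-\xi_{i,-}|\le1$ and that all other coordinates are at most $\frac12(\xi_{i,+}+\xi_{i,-})-\frac12$. Then $AP_\Sigma\xi=c_i(\lambda)u_i$, where

$$c_i(\lambda):=1+\eta_i(\xi_{i,+}-\xi_{i,-})=1+2\alpha\eta_i^2\langle\lambda,u_i\rangle+\eta_i(d_{i,+}-d_{i,-}).$$

In this case $c_i(\lambda)\ge0.9$.

By (11) and $\alpha M>\frac12$, there is $\varrho\in(0,0.03]$ such that the first eight coordinates of $\Xi(\lambda)$ satisfy the requirements of (b), with $i=i(k)$, whenever

$$\eta\le\varrho,\qquad\|d\|\le\varrho,\qquad\|\lambda-\lambda^0_k\|\le2\varrho. \tag{20}$$

*Step 2: an attracting orbit.* Since $g_1g_2<1$, the space $Z:=\operatorname{span}\{J(u),J(v)\}$ is a plane. Consider in $Z$ the affine recursion

$$\lambda'_k=\vartheta'_k+\beta_k(\vartheta'_k-\vartheta'_{k-1}),\qquad\vartheta'_{k+1}=\lambda'_k-c_{i(k)}(\lambda'_k)J(u_{i(k)}). \tag{21}$$

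First let $\beta_k\equiv\beta$ and $d=0$. The homogeneous part of (21) is (16) with $\epsilon=2\alpha\eta^2$ and $P=2N$. In the basis $J(u),J(v)$ the mean matrix is

$$\bar K=\frac12\begin{pmatrix}9&9g_2\\g_1&1\end{pmatrix}.$$

Its trace is $5$, its determinant is $\frac94(1-g_1g_2)>0$, and its discriminant is $16+9g_1g_2>0$. So lemma 4.2 applies.

At $\eta=0$ the recursion is (10). For small $\eta$ it therefore has a unique antiperiodic solution $(\bar\vartheta_k,\bar\lambda_k)$, which depends continuously on $\eta$. Fix $\eta\in(0,\varrho]$ such that (16) is exponentially stable and

$$\|\bar\vartheta_k-\vartheta^0_k\|\le\varrho,\qquad\|\bar\lambda_k-\lambda^0_k\|\le\varrho\quad\text{for all }k.$$

Now restore $\beta_k$ and $d$. Start (21) at a multiple $k_0$ of $4N$, with $\vartheta'_{k_0-1}=\bar\vartheta_{-1}$ and $\vartheta'_{k_0}=\bar\vartheta_0$. Put

$$e_n:=\max_{k_0-1\le k\le n}\|\vartheta'_k-\bar\vartheta_k\|.$$

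Exponential stability and the variation of constants formula give

$$e_n\le C\Big((1+e_n)\sup_{k\ge k_0}|\beta_k-\beta|+\|d\|\Big),$$

with $C$ independent of $n$, $k_0$ and $d$. Thus, for all large $k_0$ and all small $d$,

$$\|\lambda'_k-\bar\lambda_k\|\le\varrho,\qquad k\ge k_0. \tag{22}$$

In particular, (20) holds for $\lambda=\lambda'_k$.

*Step 3: starting from rest.* Let $T_{-1}=T_0=0$ and

$$T_{k+1}=T_k+\beta_k(T_k-T_{k-1})+1.$$

The increments of $T_k$ are at least $1$ and tend to $1/(1-\beta)\in(4N,\infty]$. Fix $k_0$ as in step 2, so large that also

$$\nu:=T_{k_0}-T_{k_0-1}\ge4N,\qquad\beta_k\ge1-\frac1{4N}\quad(k\ge k_0).$$

Let $\bar m:=\bar\vartheta_0-\bar\vartheta_{-1}$. By (14), $\|\bar m\|/\nu\le(N+1)/(4N)\le0.275$.

Since $\dim Y\ge3$, there is a nonzero functional vanishing at $u$ and $v$. Choose a multiple $\phi_0$ of it such that $\phi:=\phi_0-\bar m/\nu$ has norm $1.4$. Then choose $w$ with $J(w)=\phi$. We have

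$$\langle\phi_0,w\rangle\ge1.96-1.4\cdot0.275\ge\tfrac32. \tag{23}$$

Let $S_{k_0-1}=-\nu$, $S_{k_0}=0$ and $S_{k+1}=S_k+\beta_k(S_k-S_{k-1})$ for $k\ge k_0$. Define

$$\vartheta_k:=\begin{cases}\bar\vartheta_0+(T_{k_0}-T_k)\phi,&-1\le k\le k_0,\\ \vartheta'_k-S_k\phi_0,&k\ge k_0-1.\end{cases}$$

The two formulas agree where both apply, and $\vartheta_{-1}=\vartheta_0$. The extrapolated points are

$$\lambda_k=\begin{cases}\bar\vartheta_0+(T_{k_0}-T_{k+1}+1)\phi,&0\le k<k_0,\\ \lambda'_k-S_{k+1}\phi_0,&k\ge k_0.\end{cases}$$

This sequence solves (19) provided that

$$AP_\Sigma\Xi(\lambda_k)=\begin{cases}w,&0\le k<k_0,\\ c_{i(k)}(\lambda'_k)u_{i(k)},&k\ge k_0.\end{cases} \tag{24}$$

*Step 4: verification of (24).* Consider

$$\Gamma(\lambda):=\langle\lambda,w\rangle-\max_{i,\pm}\big\{\ell_i(\lambda)\pm\eta_i\langle\lambda,u_i\rangle\big\}.$$

This function is Lipschitz with constant $2.5$, and $\Gamma(\lambda+t\phi_0)=\Gamma(\lambda)+t\langle\phi_0,w\rangle$ for real $t$.

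For $k<k_0$ we have $\lambda_k=\bar\vartheta_0+t\phi$ with $t\ge1$. By (23),

$$\Gamma(\lambda_k)\ge\Gamma(\bar\vartheta_0)+t(1.5-2.5\cdot0.275)\ge\Gamma(\bar\vartheta_0).$$

For $k\ge k_0$ put $j:=1+\min\{k-k_0,2N\}$. The sequence $\bar\vartheta_k$ has period $4N$ and increments at most $N+\frac12+2\varrho$. Together with (22) this gives

$$\|\lambda'_k-\bar\vartheta_0\|\le(N+1)j\le1.1Nj.$$

Bernoulli's inequality gives

$$S_{k+1}\ge4N\sum_{l=1}^j\Big(1-\frac l{4N}\Big)=j\Big(4N-\frac{j+1}2\Big).$$

Consequently

$$\Gamma(\bar\vartheta_0)-\Gamma(\lambda_k)\ge\tfrac32S_{k+1}-2.75Nj\ge j\big(3.25N-0.75(j+1)\big)\ge3N.$$

The last inequality holds at $j=1$ and at $j=2N+1$, and hence in between by concavity.

Set $D_*:=\Gamma(\bar\vartheta_0)-\frac32N$. Recall that $\frac32\alpha N\ge1.2$ and $\|d\|\le0.03$. For $k<k_0$ the coordinate $\Xi_*(\lambda_k)$ then exceeds the other eight by more than $1$, so (a) applies.

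For $k\ge k_0$ it lies below the largest of the other eight by more than $1$. These eight coordinates equal those of $\Xi(\lambda'_k)$, because $\phi_0$ annihilates $u$ and $v$. By (20), case (b) applies. This proves (24).

Hence $\|Ax_k\|\ge0.9$ for all $k$. Finally, $A$, $D_*$ and $\vartheta_0$ do not depend on $d$. As $d$ ranges over a small open ball, the initial guesses $\xi_0=\Xi(\vartheta_0)$ fill an open set. □

We can now prove the main negative result.

**Theorem 4.4.** *Let $Y$ be uniformly smooth with $\dim Y\ge4$ and $s(Y)>0$. Let $\alpha>0$ and $0<h\le1$. Suppose that $\beta_k\in[0,1]$ converges to a limit $\beta$ with*

$$1-\beta\le10^{-7}s(Y)\min\{s(Y),h\}.$$

*Then there are a linear map $A:\mathbb R^9\to Y$ with $\alpha\|A\|^2<h$ and data $y\in A(\Sigma)$ such that, for all $\xi_0$ in a nonempty open set, the iteration (2) with the penalty (18) and exact data satisfies*

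$$\inf_{k\ge0}\|Ax_k-y\|>0.$$

**Proof.** Take $N=\lceil800/\min\{s,h\}\rceil$. Then $N\le801/\min\{s,h\}$, and therefore

$$\frac1N+2N(1-\beta)\le\frac s{800}+1602\cdot10^{-7}s\le\frac s{400}.$$

Lemma 4.1 provides an orbit with margin $N/10\ge80/h$. All hypotheses of proposition 4.3 are satisfied. □

### 4.4. Consequences

Call $(h,\{\beta_k\})$ *admissible for $Y$* if (2) with exact data gives $\|Ax_k-y\|\to0$ for every $X$, $A$, $\mathcal R$, $y$ and $\alpha$ satisfying assumptions 1 and 2, and for every initial guess.

**Corollary 4.5.** *Let $Y$ be uniformly smooth with $\dim Y\ge4$. Let $0<h<1$, and let $\beta_k\in[0,1]$ tend to $1$. Then $(h,\{\beta_k\})$ is admissible for $Y$ if and only if $Y$ is a Hilbert space.*

**Proof.** If $Y$ is a Hilbert space, sum (5) with $s=\delta=0$ and $\beta=1$. This gives $\sum_k\|r_k\|^2<\infty$. Otherwise $s>0$, and theorem 4.4 applies. □

For constant momentum, a constant residual $r$ eventually moves $\theta_k$ with velocity $-\alpha A^*J(r)/(1-\beta)$. The quantity $h/(1-\beta)$ is therefore the effective normalized step-size. Let $\Lambda(Y)$ be its supremum over all admissible pairs with $0<h\le1$ and constant $\beta\in[0,1)$.

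**Corollary 4.6.** *Let $Y$ be uniformly smooth with $\dim Y\ge4$ and $s=s(Y)>0$. For $h=\frac12$, a constant $\beta\in[0,1]$ is admissible if $1-\beta\ge s^2$, and it is not admissible if $1-\beta\le10^{-8}s^2$. Moreover,*

$$\frac1{2s^2}\le\Lambda(Y)\le\frac{2\cdot10^7}{s^2}.$$

**Proof.** The first statement follows from theorems 3.2 and 4.4, since $\min\{s,\frac12\}\ge s/4$. It gives the lower bound for $\Lambda(Y)$ when $s\le1$. When $s>1$, use $h=\frac12$ and $\beta=0$, which is admissible by (6).

By theorem 4.4, every admissible pair satisfies

$$\frac h{1-\beta}\le10^7\max\Big\{\frac h{s^2},\frac1s\Big\}\le\frac{2\cdot10^7}{s^2}.\qquad□$$

The same two theorems show that the critical value of $1-\beta$ is of order $s^2$ for every fixed $h\in(0,1)$, with constants depending on $h$. We do not claim that this dependence is sharp.

For strongly convex penalties, the benchmark method of [9, equations (6), (55) and (56)] uses Nesterov's coefficients and replaces $\alpha J(r_k)$ in (2) by $\alpha_kJ_p(r_k)$. Here $p>1$, $J_p(r)=\|r\|^{p-2}J(r)$, and

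$$\alpha_k=\min\left\{\frac{\mu_0\|r_k\|^p}{\|A^*J_p(r_k)\|^2},\ \mu_1\|r_k\|^{2-p}\right\}. \tag{25}$$

It stops when $\|r_k\|\le\tau\delta$ and returns $\nabla\mathcal R^*(\theta_k)$.

**Corollary 4.7.** *Let $Y$ be uniformly smooth, of dimension at least four, and not a Hilbert space. Let $\gamma\ge2$, $\mu_0,\mu_1>0$ and $p,\tau>1$. Then there are a linear problem with the penalty (18) and an initial guess for which the benchmark method fails in the following sense. With exact data, neither $x_k$ nor $\nabla\mathcal R^*(\theta_k)$ has a subsequence converging to a solution. With $y^\delta=y$ and any sufficiently small $\delta>0$, the method never stops.*

**Proof.** Apply theorem 4.4 with $\alpha=\mu_1$ and $h=\min\{\mu_0,\frac12\}$. Since $\mu_1\|A\|^2\le\mu_0$,

$$\alpha_kJ_p(r_k)=\min\left\{\frac{\mu_0\|r_k\|^2}{\|A^*J(r_k)\|^2},\ \mu_1\right\}J(r_k)=\mu_1J(r_k).$$

The method therefore coincides with (2), and $\inf_k\|r_k\|>0$. The Lipschitz continuity of $\nabla\mathcal R^*$ gives $\|A\nabla\mathcal R^*(\theta_{k+1})-y\|\ge(1-h)\|r_k\|$. □

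**Remark 4.8.** Theorems 4.3 and 4.5 of [9] apply to linear problems with $X$ a Hilbert space, $Y$ uniformly smooth and $\mathcal R$ strongly convex. They show that the adaptive method converges for exact data, and regularizes with any $\tau>1$, provided $0<\mu_0<4\sigma$ and $\sup_k\hat\beta_k<1$. All our counterexamples belong to this class, and theorem 4.4 includes constant coefficients $\beta<1$. Replacing the adaptive coefficient by its cap can therefore destroy convergence.

**Remark 4.9.** If $\dim Y=\infty$, the counterexample can be made ill-posed. Let $B:\ell^2\to Y$ be compact, of infinite rank and of small norm, with range annihilated by $J(u)$, $J(v)$ and $J(w)$. Use the operator $(x,x')\mapsto Ax+Bx'$, add $\frac12\|x'\|^2$ to the penalty, and initialize the new component at zero. By (24) we have $B^*J(r_k)=0$ for all $k$, so the iteration is unchanged.

## 5. Examples

In this section $Y$ is $L^q[0,1]$, or $\ell^q_n$ with $n\ge4$, where $1<q<\infty$.

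**Example 5.1.** The skewness of these spaces was studied in [3]. It is given by

$$s(Y)=s_q:=\max_{0\le t\le1}\frac{2|t-t^{q-1}|}{1+t^q}.$$

For completeness we recall the argument. The upper bound follows by integrating the pointwise inequality

$$\big||u|^{q-2}uv-|v|^{q-2}vu\big|\le\tfrac12s_q\big(|u|^q+|v|^q\big)$$

for unit vectors $u,v$. For the lower bound, take disjointly supported unit vectors $e_1,e_2$, and let $u$ and $v$ be the normalizations of $e_1+te_2$ and $te_1-e_2$. Then

$$g_1=-g_2=\frac{t-t^{q-1}}{1+t^q}. \tag{26}$$

Thus Nesterov's coefficients are inadmissible for every $q\ne2$. As $q\to2$, the number $s_q$ is of exact order $|q-2|$. By corollary 4.6, $\Lambda(Y)$ is then of exact order $(q-2)^{-2}$.

For $q\ge2$ the constraint in (18) is essential. With the unconstrained penalty $\frac12\|x\|^2$ on a Hilbert space, (2) is Nesterov's method for $\frac12\|Ax-y\|^2$. This convex function has a Lipschitz gradient, so Nesterov's coefficients make the residual tend to zero for small step-sizes. The failure comes from the interaction of the two nonlinear maps $J$ and $\nabla\mathcal R^*$.

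**Example 5.2.** Let $q\ge4$ or $q\le4/3$. We show that the failure occurs for $\beta=0.98$ and $h=0.8$.

The modulus of (26) is at least $12/17$ at $t=1/2$ when $q\ge4$, and at $t=1/8$ when $q\le4/3$, after multiplication by two. Since $6/17>0.325$, continuity and a change of sign of $v$, if necessary, give unit vectors with $g_2=-g_1=0.325$.

Take $N=12$ and $D=0$, and put $W_k:=U_k-0.325\,U_{k+N}$. By (13), $a_k+b_k=W_k$ and $a_k-b_k=W_{k+N}$. The orbit therefore has margin $\min_{0\le k\le23}W_k$, provided this number is positive.

The sequence $F_k:=\chi_k-0.325\,\chi_{k+N}$ is positive and nondecreasing for $0\le k\le23$. By (12), for $1\le k\le23$,

$$W_{k+1}-W_k=\beta(W_k-W_{k-1})+\beta F_{k-1}-(1+\beta)F_k<\beta(W_k-W_{k-1}).$$

Once an increment is nonpositive, all later ones in this range are negative. The minimum is thus attained at $k=0$ or $k=23$.

For $0\le k\le2N$ the solution of (12) is

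$$n_k=\frac1{1-\beta}\left(\frac{2\beta^k}{1+\beta^{2N}}-1\right),\qquad U_k=\frac{N-k-\beta^2n_k}{1-\beta}.$$

These formulas give the following values, with errors below $0.01$.

| $k$ | $0$ | $11$ | $12$ | $23$ |
|---|---|---|---|---|
| $U_k$ | $29.06$ | $71.28$ | $68.87$ | $-16.41$ |

Hence

$$W_0=U_0-0.325\,U_{12}>6.6,\qquad W_{23}=U_{23}+0.325\,U_{11}>6.6.$$

We have $5/h=6.25$, $hN=9.6$ and $N(1-\beta)=0.24$. Proposition 4.3 therefore applies to every sequence $\beta_k\in[0,1]$ with limit $0.98$.

Example 5.2 of [9], which is posed with data in $L^2$, uses the parameters

$$\mu_0=0.8,\qquad\mu_1=100,\qquad\hat\beta_k=\min\Big\{0.98,\frac{k+1}{k+2}\Big\}.$$

Take these parameters and apply proposition 4.3 with $\alpha=100$. We obtain a linear problem with exact data in $Y$ on which the step-size (25), with $p=2$, is constant. On this problem the adaptive method converges to a solution. If its momentum coefficients are replaced by the caps $\hat\beta_k$, the residuals stay bounded away from zero for an open set of initial guesses.

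## References

[1] Bai C S and Bullins B 2025 Faster acceleration for steepest descent *Proc. Conf. on Learning Theory* (arXiv:2409.19200)

[2] Cioranescu I 1990 *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems* (Kluwer)

[3] Fitzpatrick S and Reznick B 1983 Skewness in Banach spaces *Trans. Am. Math. Soc.* **275** 587–97

[4] Goujaud B, Taylor A and Dieuleveut A 2025 Provable non-accelerations of the heavy-ball method *Math. Program.* (arXiv:2307.11291)

[5] Hubmer S and Ramlau R 2017 Convergence analysis of a two-point gradient method for nonlinear ill-posed problems *Inverse Problems* **33** 095004

[6] Hubmer S and Ramlau R 2018 Nesterov's accelerated gradient method for nonlinear ill-posed problems with a locally convex residual functional *Inverse Problems* **34** 095003

[7] Jin Q 2016 Landweber-Kaczmarz method in Banach spaces with inexact inner solvers *Inverse Problems* **32** 104005

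[8] Jin Q 2022 Convergence rates of a dual gradient method for constrained linear ill-posed problems *Numer. Math.* **151** 841–71

[9] Jin Q 2025 Adaptive Nesterov momentum method for solving ill-posed inverse problems *Inverse Problems* **41** 025005

[10] Jin Q and Huang Q 2024 An adaptive heavy ball method for ill-posed inverse problems *SIAM J. Imaging Sci.* **17** 2212–41

[11] Jin Q and Wang W 2013 Landweber iteration of Kaczmarz type with general non-smooth convex penalty functionals *Inverse Problems* **29** 085011

[12] Kindermann S 2021 Optimal-order convergence of Nesterov acceleration for linear ill-posed problems *Inverse Problems* **37** 065002

[13] Lessard L, Recht B and Packard A 2016 Analysis and design of optimization algorithms via integral quadratic constraints *SIAM J. Optim.* **26** 57–95

[14] Nesterov Y 1983 A method of solving a convex programming problem with convergence rate $O(1/k^2)$ *Sov. Math. Dokl.* **27** 372–6

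[15] Nesterov Y 2005 Smooth minimization of non-smooth functions *Math. Program.* **103** 127–52

[16] Neubauer A 2017 On Nesterov acceleration for Landweber iteration of linear ill-posed problems *J. Inverse Ill-Posed Probl.* **25** 381–90

[17] Pasechnyuk-Vilensky D and Takáč M 2026 Exact (non-)accelerations of heavy-ball discretizations (arXiv:2611.13584)

[18] Zălinescu C 2002 *Convex Analysis in General Vector Spaces* (World Scientific)

[19] Zhong M, Wang W and Jin Q 2019 Regularization of inverse problems by two-point gradient methods in Banach spaces *Numer. Math.* **143** 713–47
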